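# Productivity Gains and Pay Cuts without Cross-Subsidies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm assigns $n$ workers to tasks and distributes the output among them. Stovall (2021) showed that equal pay is the only efficient and symmetric rule under which nobody loses when all productivities weakly rise. We determine, up to a constant factor, how closely an efficient rule can approximate this property if it does not cross-subsidize, meaning that a group that shares no productive task with the rest of the firm is paid its own output. For every such rule there is a case in which productivities rise, each by at most some $\delta>0$, and a worker loses at least $(\delta\ln n)/200$. We construct a symmetric rule of this kind under which no worker ever loses more than $\delta\ln n$. Under the Shapley Value rule, for large $n$, a fifth of the workers can each lose an amount of order $\delta\sqrt n$.

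## 1 Introduction

How much can a worker lose when everyone at her firm becomes more productive? In the model of Stovall (2021), a firm knows each worker's productivity at each task, chooses an assignment that maximizes output, and divides that output by a compensation rule. The axiom Group Productivity Monotonicity says that the worker should lose nothing. Stovall proves that, together with Efficiency and Symmetry, this axiom forces equal pay.

Equal pay can be hard to defend. Consider a translation agency with a Japanese desk and a Portuguese desk, where nobody at one desk can do any job at the other. There is no doubt about what each desk produces, and the agency may want to pay each desk that amount. We call this requirement No Cross-Subsidy. It says nothing about pay within a desk, and it stops applying as soon as one translator can work at both. Stovall's other two main rules, the Shapley Value rule and the Individual Contribution rule, both satisfy it.

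An efficient rule satisfying No Cross-Subsidy must sometimes cut a worker's pay after a productivity gain. One might still hope to keep the cut comparable to the gain, so that if no productivity rises by more than a dollar, nobody loses more than a fixed number of dollars. We call the smallest such number the *pay cut ratio* of the rule. Group Productivity Monotonicity says that this ratio is zero.

Our main result is that the ratio cannot be bounded independently of the size of the firm. With $n$ workers, every rule satisfying Efficiency and No Cross-Subsidy has ratio at least $(\ln n)/200$ (Theorem 1). Symmetry is not assumed. The order of this bound is exact: a new rule, the Layered Egalitarian rule, satisfies both axioms and has ratio $\frac12+\dots+\frac1n\le\ln n$ (Theorem 2). The Shapley Value rule has ratio at least of order $\sqrt n$ (Theorem 3), and the Individual Contribution rule has infinite ratio. The new rule does have a drawback, which is that a worker can lose from a rise in her own productivity (Example 1).

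The lower bound rests on a simple observation. If a group's output contains a term $\min\{\alpha,\beta\}$, where $\alpha$ describes one half of the group and $\beta$ the other, then the pay of one half must respond to the productivities of the other. The difficulty is to make the same workers take part in many such interactions, although each performs only one task. We build a firm in which this happens at order $\ln n$ nested levels.

Technological monotonicity also leads to egalitarianism in other models; see Chen and Maskin (1999). No Cross-Subsidy is the analogue of the component efficiency of Myerson (1977). It is a weakening of the stand-alone test, which Moulin (1992) studies together with the Shapley value in fair division with money.

The closest quantitative work we know is Kumabe and Yoshida (2024), who study Lipschitz constants of allocations in the $\ell_1$ norm. For matching games in which every vertex is a player, they show that core selections have constant $\Omega(n)$ and that the Shapley value has constant $\Omega(\log n)$. Those bounds concern a different game and a different norm, and they rely on the core constraints or on one particular rule. Theorem 1 applies to every efficient rule that respects independent groups.

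The Layered Egalitarian rule borrows the idea of sharing equally, threshold by threshold, from the airport rule of Littlechild and Owen (1973) and the folk rule for spanning tree problems (Feltkamp, Tijs and Muto, 1994; Bergantiños and Vidal-Puga, 2007). Kumabe and Yoshida use a related device for spanning tree games.

## 2 Framework

For matrices, $p\geqq\hat p$ means that the inequality holds in every entry, and $\|p\|$ is the largest absolute value of an entry of $p$. We write $H_n=1+\frac12+\dots+\frac1n$.

### 2.1 Definitions

We use the model of Stovall (2021). A *problem* $(I,T,p)$ consists of a finite set of workers $I$, a finite set of tasks $T$ with $|T|\ge|I|$, and a matrix $p\in\mathbb R_+^{I\times T}$. The entry $p_i^t$ is the productivity of worker $i$ at task $t$, and $p_i$ is her row.

A *matching* $\mu$ is a set of worker–task pairs in which no worker or task appears twice. Its output is $p(\mu)=\sum_{(i,t)\in\mu}p_i^t$. For $S\subset I$, let $y(S,p)$ be the largest output of a matching that uses only workers in $S$. This maximum is always attained by some matching that gives every worker in $S$ a task.

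A *rule* $R$ assigns to each problem a vector in $\mathbb R_+^I$ whose sum is at most $y(I,p)$. We write this vector as $R(p)$ when $I$ and $T$ are understood.

**Efficiency.** In every problem, $\sum_{i\in I}R_i(p)=y(I,p)$.

**Symmetry.** In every problem, $p_i=p_j$ implies $R_i(p)=R_j(p)$.

The *Egalitarian rule* $E$ pays everyone $y(I,p)/|I|$. The *Shapley Value rule* $SV$ pays $i$ the expectation of $y(K\cup\{i\},p)-y(K,p)$, where $K$ is the set of her predecessors in a uniformly random order of $I$. The *Individual Contribution rule* $IC$ pays each worker what she produces, averaged over the optimal matchings that give every worker a task.

### 2.2 Divisions and Pay Cuts

A set $S\subset I$ is a *division* of $p$ if there is no task at which both a worker in $S$ and a worker outside $S$ have positive productivity. The minimal nonempty divisions partition $I$, every division is a union of them, and $y(\cdot,p)$ is additive over disjoint divisions.

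**No Cross-Subsidy.** In every problem, each division $S$ satisfies $\sum_{i\in S}R_i(p)\le y(S,p)$.

For an efficient rule, applying the axiom to $S$ and to its complement gives
$$\sum_{i\in S}R_i(p)=y(S,p)\quad\text{for every division }S.\tag{1}$$

The rule $IC$ satisfies the axiom because $S$ never produces more than $y(S,p)$. The rule $SV$ satisfies it because, in any order, the marginal contributions of the members of a division $S$ add up to $y(S,p)$. Stovall characterizes these rules by Efficiency together with Consistency and Balanced Impact, respectively. Given Efficiency, No Cross-Subsidy is therefore a common weakening of those two axioms.

The *pay cut ratio* $\kappa_n(R)$ is the smallest $\kappa\ge0$ such that
$$R_i(p)\ge R_i(\hat p)-\kappa\|p-\hat p\|\tag{2}$$
for all $I$ and $T$ with $|T|\ge|I|=n$, all $p\geqq\hat p$, and all $i\in I$. It is infinite if there is no such $\kappa$. Group Productivity Monotonicity is the requirement that $\kappa_n(R)=0$ for all $n$.

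Condition (2) restricts only losses, but for an efficient rule it also implies continuity.

**Lemma 1.** *If $R$ is efficient and $\kappa=\kappa_n(R)$ is finite, then $|R_i(p)-R_i(p')|\le2n(1+\kappa)\|p-p'\|$ for any two problems with the same $n$ workers and the same tasks.*

*Proof.* Suppose that each productivity rises by at most $\delta$. Output rises by at most $n\delta$ and nobody loses more than $\kappa\delta$, so nobody's pay changes by more than $n(1+\kappa)\delta$. Now compare both $p$ and $p'$ with their entrywise maximum. ∎

## 3 Main Results

We first prove the lower bound, then give a rule that attains its order, and finally turn to the Shapley Value rule.

### 3.1 The Lower Bound

The next lemma describes the problems on which we test a rule. They are constructed in the Appendix.

**Lemma 2.** *Let $m\ge1$ and $N=9(8^m-1)/7$. There are a set $J$ of $N$ workers, a set of $N+1$ tasks, and a family of blocks, $4^{m-k}$ at each level $k=1,\dots,m$, as follows. Each block $B$ has a set of workers $I_B\subset J$ partitioned into two sides $I_B^1$ and $I_B^2$, a parameter $(\alpha_B,\beta_B)\in[0,1]^2$, and a nonnegative productivity matrix $d_B$. The sets do not depend on the parameters, and the matrices are bounded functions of the parameters. Write $k(B)$ for the level of $B$. Then:*

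*(a) No pair of workers lies on opposite sides of more than one block.*

*(b) With all other parameters fixed, $d_B$ is affine in $(\alpha_B,\beta_B)$. The number $\alpha_B$ enters only rows of $I_B^1$ and $\beta_B$ only rows of $I_B^2$, with coefficients of absolute value at most $\frac12$. The other matrices of level at most $k(B)$ do not depend on $(\alpha_B,\beta_B)$. Those of higher level depend on it only through whether $\alpha_B\le\beta_B$.*

*(c) For $\epsilon>0$, let $P^k=\sum_{C:\,k(C)\le k}\epsilon^{k(C)}d_C$. If $B$ has level $k$, then $I_B$ is a division of $P^k$ and*
$$y(I_B,P^k)=c_B-\epsilon^k g_k\min\{\alpha_B,\beta_B\},$$
*where $c_B$ does not depend on $(\alpha_B,\beta_B)$ and $g_k\ge8^{k-1}2^{m-k}$ is a constant.*

**Theorem 1.** *If $R$ satisfies Efficiency and No Cross-Subsidy, then for every $n\ge2$,*
$$\kappa_n(R)\ge1-\frac1n\qquad\text{and}\qquad\kappa_n(R)>\frac{\ln n}{200}.$$

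*Proof.* Fix any $I$ and $T$ with $|T|\ge|I|=n$. We may assume that $\kappa=\kappa_n(R)$ is finite.

Suppose that every worker has productivity 1 at one common task and 0 elsewhere. Some worker is paid at most $1/n$. If all rows but hers are replaced by zero, she is paid 1 by (1). This proves the first inequality, and it proves the second when $\ln n\le100$.

So let $\ln n>100$ and apply Lemma 2 with $m=\lfloor\log_8(n/2)\rfloor$. Since $N+1\le2\cdot8^m\le n$, we can place its workers and tasks inside $I$ and $T$, extending its matrices by zeros. From now on the rows outside $J$ are zero, and we regard $R$ as a function on $\mathbb R_+^{J\times T}$. The set $J$ is always a division, so $\sum_{i\in J}R_i(p)=y(J,p)$.

Fix $\epsilon\in(0,1)$. Constants in $O(\cdot)$ may depend on $n$ and $\kappa$, but not on $\epsilon$ or on the parameters.

*Step 1: A bound on total sensitivity.* Let $\xi$ be uniform on $[\epsilon^{m+1},2\epsilon^{m+1}]^{J\times T}$, and set $\rho(p)=\mathbb E\,R(p+\xi)$. By Lemma 1, $R$ is Lipschitz. Its moving average $\rho$ is therefore continuously differentiable on a neighborhood of $\mathbb R_+^{J\times T}$, and $\rho(p)=R(p)+O(\epsilon^{m+1})$. For $i,j\in J$, define
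$$W_{ij}(p)=\sum_{t\in T}\left|\frac{\partial\rho_i}{\partial p_j^t}(p)\right|.$$

Inequality (2) passes from $R$ to $\rho$. Raise, at unit rate, exactly those entries in which $\rho_i$ has a negative partial derivative at $p$. Then (2) shows that these derivatives sum to at least $-\kappa$.

Adding $s$ to every entry raises $y(J,\cdot)$ by $Ns$. Hence the sum of all partial derivatives of all the $\rho_i$, $i\in J$, equals $N$. Together these facts give
$$\sum_{i,j\in J}W_{ij}(p)\le N(1+2\kappa).$$
For a block $B$, let
$$X_B(p)=\sum_{i\in I_B^1,\ j\in I_B^2}\bigl(W_{ij}(p)+W_{ji}(p)\bigr).$$
By Lemma 2(a),
$$\sum_BX_B(p)\le N(1+2\kappa)\quad\text{for every }p.\tag{3}$$

*Step 2: Each block needs a share of this total.* Choose the parameters independently, each uniformly on the boundary of the unit square, and let $P=P^m$. We claim that each block $B$ of level $k$ satisfies
$$\mathbb E\,X_B(P)\ge g_k/2-O(\epsilon).\tag{4}$$

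Condition on the parameters of all other blocks, and write $(\alpha,\beta)$ for that of $B$. For $s=1,2$, let $f_s(\alpha,\beta)=\sum_{i\in I_B^s}R_i(P^k)$. By (1) and Lemma 2(c),
$$f_1(\alpha,\beta)+f_2(\alpha,\beta)=c_B-\epsilon^kg_k\min\{\alpha,\beta\}.$$
Add the values at $(0,1)$ and $(1,0)$ and subtract those at $(0,0)$ and $(1,1)$. This gives
$$\begin{aligned}\epsilon^kg_k\le{}&|f_1(0,1)-f_1(0,0)|+|f_1(1,1)-f_1(1,0)|\\&+|f_2(1,0)-f_2(0,0)|+|f_2(1,1)-f_2(0,1)|.\end{aligned}\tag{5}$$
There is one term for each edge of the square.

Consider the edge $\alpha=0$. Whether $\alpha\le\beta$ does not change along the interior of any edge. So by Lemma 2(b), $P-P^k$ is a constant matrix along the interior of this edge, and its norm is $O(\epsilon^{k+1})$. Thus $P$ moves along a line segment as $\beta$ varies. Only rows of $I_B^2$ move, each entry at speed at most $\epsilon^k/2$. At the two ends of the segment, $\sum_{i\in I_B^1}\rho_i$ is within $O(\epsilon^{k+1})$ of $f_1(0,0)$ and $f_1(0,1)$, respectively. Integrating along the segment gives
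$$|f_1(0,1)-f_1(0,0)|\le\frac{\epsilon^k}{2}\int_0^1X_B(P)\,d\beta+O(\epsilon^{k+1}).$$

The other three terms in (5) are bounded in the same way, since each measures the pay of one side while the parameter of the other side moves. The four integrals add up to four times the conditional expectation of $X_B(P)$. Dividing by $2\epsilon^k$ and averaging over the other parameters proves (4).

*Step 3: Adding up.* At each level, $4^{m-k}g_k/2\ge8^m/16$. Sum (4) over all blocks, use (3), and let $\epsilon\to0$. We obtain
$$N(1+2\kappa)\ge m8^m/16.$$
Since $N<9\cdot8^m/7$, it follows that $1+2\kappa>m/21$. Finally, $m>\log_8n-\frac43$ and $\ln n>100$, so
$$\kappa>\frac{m}{42}-\frac12>\frac{\ln n}{88}-0.54>\frac{\ln n}{200}.\qquad∎$$

The proof uses a single set of workers and a single set of tasks, so it needs no axiom that compares firms of different sizes. It also never uses the fact that pay is nonnegative. Allowing fines would therefore not help.

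### 3.2 The Layered Egalitarian Rule

The simplest way to avoid cross-subsidies is to share output equally within each minimal division. That rule is discontinuous, because a tiny productivity can merge a rich division with a poor one. We instead let a tiny productivity merge only a thin layer of their outputs.

For $\tau\ge0$, let $p[\tau]$ be the matrix with entries $\max\{p_i^t-\tau,0\}$. Let $D_i(\tau)$ be the minimal division of $p[\tau]$ that contains $i$. For $S\subset I$, define
$$Y_S(\tau)=y(S,p[\tau])=\max_\mu\bigl(p(\mu)-\tau|\mu|\bigr),$$
where $\mu$ ranges over the matchings of workers in $S$, including the empty one. This function is convex, piecewise linear, and eventually zero. Let $\nu_S(\tau)$ be minus its right derivative. Away from finitely many kinks, $\nu_S(\tau)$ is the common size of the maximizing matchings.

**Layered Egalitarian Rule.** The rule $LE$ pays worker $i$
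$$LE_i(p)=\int_0^\infty\frac{\nu_{D_i(\tau)}(\tau)}{|D_i(\tau)|}\,d\tau.$$

One can think of $\tau$ as a fee for operating a task. As the fee falls to zero, more worker–task pairs become worthwhile and divisions merge. At each moment, the members of a minimal division share the growth in its net output equally.

**Theorem 2.** *The Layered Egalitarian rule is continuous in $p$ and satisfies Efficiency, Symmetry, and No Cross-Subsidy. If there are $n$ workers and $p\geqq\hat p$, then*
$$-(H_n-1)\|p-\hat p\|\le LE_i(p)-LE_i(\hat p)\le H_n\|p-\hat p\|.\tag{6}$$
*Moreover, $\kappa_n(LE)=H_n-1\le\ln n$.*

*Proof.* Symmetry is immediate. A division $S$ of $p$ is a division of every $p[\tau]$. The minimal divisions of $p[\tau]$ inside $S$ remain divisions at all higher fees, so their values of $\nu$ add up to $\nu_S(\tau)$. Hence
$$\sum_{i\in S}LE_i(p)=\int_0^\infty\nu_S(\tau)\,d\tau=y(S,p).$$
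This proves Efficiency and No Cross-Subsidy.

Suppose that $\tau>0$ is neither an entry of $p$ nor a kink of any $Y_S$. Then $D_i(\tau)$ and all the $\nu_S(\tau)$ are unchanged by small changes in $p$. The integrand lies in $[0,1]$ and vanishes for $\tau\ge\|p\|$, so continuity follows by dominated convergence.

To prove (6), we first rewrite the rule for a matrix with distinct positive entries. As $\tau$ falls, $D_i(\tau)$ runs through sets
$$\{i\}=S_1\subsetneq S_2\subsetneq\dots\subsetneq S_M=I.$$
Say that $D_i(\tau)=S_k$ on $[\tau_k,\tau_{k-1})$, where $\tau_0=\infty$ and $\tau_M=0$. Each of $\tau_1,\dots,\tau_{M-1}$ is an entry of the matrix. The positions of these entries, and the sets $S_k$, depend only on the order of the entries. We have
$$LE_i=\sum_{k=1}^M\frac{Y_{S_k}(\tau_k)-Y_{S_k}(\tau_{k-1})}{|S_k|}.$$
Let $F_k=S_{k+1}\setminus S_k$. Since $S_k$ is a division at fee $\tau_k$, we have $Y_{S_{k+1}}(\tau_k)=Y_{S_k}(\tau_k)+Y_{F_k}(\tau_k)$. Regrouping the sum gives
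$$LE_i=\frac{Y_I(0)}{n}+\sum_{k=1}^{M-1}\frac{|F_k|}{|S_{k+1}|}\left[\frac{Y_{S_k}(\tau_k)}{|S_k|}-\frac{Y_{F_k}(\tau_k)}{|F_k|}\right].\tag{7}$$

Now raise each entry by at most $\delta$ without changing the order of the entries. The first term of (7) changes by an amount in $[0,\delta]$. If $\tau_k$ rises by $\theta\in[0,\delta]$, then every entry of $p[\tau_k]$ changes by an amount in $[-\theta,\delta-\theta]$. So does the output per member of any group. The $k$th bracket therefore changes by at most $\delta$ in absolute value. Also,
$$\sum_{k=1}^{M-1}\frac{|F_k|}{|S_{k+1}|}\le\sum_{k=1}^{M-1}\ \sum_{s=|S_k|+1}^{|S_{k+1}|}\frac1s=H_n-1.$$
This proves (6) for increases that preserve the order.

For general $p\geqq\hat p$, continuity lets us add the same small matrix to both, so that $\hat p$ has distinct positive entries. Along the segment from $\hat p$ to $p$, any two entries coincide at most once. The segment thus splits into finitely many pieces, and the order is constant in the interior of each. By continuity, (6) holds on each closed piece. Adding over the pieces proves (6).

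It remains to show that the loss in (6) is attained. Let $I=T=\{1,\dots,n\}$. Set $\hat p_j^j=2(n-j)+1$ for all $j$, set $\hat p_j^1=2(n-j)+2$ for $j\ge2$, and let all other entries be zero. Obtain $p$ by adding 1 to $\hat p_j^1$ for each $j\ge2$.

In both matrices, worker $j$ is a most productive worker at task $j$. So the diagonal matching is optimal, at every fee, for any group containing worker 1. For $j\ge2$ and $\tau\in(\hat p_j^1,\hat p_j^1+1)$, the change enlarges $D_1(\tau)$ from $\{1,\dots,j-1\}$ to $\{1,\dots,j\}$, while its value of $\nu$ stays at $j-1$. At almost every other fee, worker 1's integrand is unchanged. She therefore loses $\sum_{j=2}^n1/j$. ∎

Theorems 1 and 2 show that the smallest pay cut ratio compatible with Efficiency and No Cross-Subsidy is $\Theta(\log n)$, with or without Symmetry.

### 3.3 The Shapley Value Rule

The Shapley Value rule is also efficient, symmetric, continuous, and free of cross-subsidies. Its pay cuts can be much larger, and they can reach many workers at once.

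**Theorem 3.** *For all sufficiently large $n$, there are distinct matrices $p\geqq\hat p$ with $n$ workers and $n$ tasks such that at least $n/5$ workers satisfy*
$$SV_i(\hat p)-SV_i(p)\ge\frac{\sqrt n}{3000}\|p-\hat p\|.$$
*In particular, $\kappa_n(SV)\ge\sqrt n/3000$ for these $n$. On the other hand, there are no $p\geqq\hat p$ for which $n/5$ workers each lose more than $4\sqrt n\,\|p-\hat p\|$.*

*Proof.* Let $r=\lfloor\sqrt n/160\rfloor$, $w=160^2r$, and $N=rw\le n$, so that $w=160\sqrt N$. We use $N$ workers and $N$ tasks. The remaining rows and columns are zero, which does not affect the pay of these workers.

There are $r$ sites along a line, with $w$ workers at each. The tasks are $1,\dots,N$, and task $t$ is at the site $\sigma(t)\in\{1,\dots,r\}$ congruent to $t$ modulo $r$. Worker $i$ is at site $\lambda(i)$, and she is *qualified* for $t$ if $|\sigma(t)-\lambda(i)|\le1$. For qualified pairs, set
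$$\hat p_i^t=N+1-t,\qquad p_i^t=\hat p_i^t+\theta\bigl(1+\sigma(t)-\lambda(i)\bigr),$$
where $\theta>0$. All other entries are zero, and we consider only matchings of qualified pairs. Note that $p\geqq\hat p$ and $\|p-\hat p\|=2\theta$.

*Step 1: Marginal contributions.* Every group $K$ can be fully matched, since each site has $w$ tasks. An optimal matching for $K$ under $\hat p$ does match all of $K$. Otherwise an augmenting path would add a task without vacating one.

Compare an optimal matching for $K$ with an optimal matching for either $K$ or $K\cup\{i\}$. No component of their symmetric difference is a path with tasks at both ends. The two end tasks would have different values, so switching along the path would improve one of the matchings. It follows that all optimal matchings for $K$ use the same set of tasks $U(K)$. It also follows that, for $i\notin K$, the set $U(K\cup\{i\})$ consists of $U(K)$ and one further task $t(K,i)$.

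Take $\theta$ so small that, for every group, each optimal matching under $p$ is optimal under $\hat p$. Then
$$y(K,p)-y(K,\hat p)=\theta\Bigl(|K|+\sum_{t\in U(K)}\sigma(t)-\sum_{j\in K}\lambda(j)\Bigr).$$
Letting $K$ be the random set of predecessors of $i$, we get
$$SV_i(p)-SV_i(\hat p)=\theta\bigl(1+\mathbb E\,\sigma(t(K,i))-\lambda(i)\bigr).\tag{8}$$

*Step 2: With probability at least $7/8$, $t(K,i)=|K|+1$.* Generate the order by independent uniform arrival times in $[0,1]$, and condition on the arrival time $s$ of $i$. Each other worker then belongs to $K$ independently with probability $s$.

For a group $L$, let $A_x(L)$ count its members at sites $1,\dots,x$. The variance of $|K|$ is at most $N/4$. By Kolmogorov's maximal inequality, with probability at least $15/16$ every $A_x(K)$ is within $2\sqrt N$ of its conditional mean. Also, $s\ge1/16$ with probability $15/16$. So with probability at least $7/8$, both $L=K$ and $L=K\cup\{i\}$ satisfy
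$$|A_x(L)-swx|\le3\sqrt N\ \text{ for all }x,\qquad sw\ge10\sqrt N.$$
For such a group, of size $k=A_r(L)$, we have $k/r\ge7\sqrt N$ and
$$|A_x(L)-kx/r|\le6\sqrt N\le k/r-r.$$

Let $C_x$ count the tasks among $1,\dots,k$ at sites $1,\dots,x$, with $C_0=0$. Since $|C_x-kx/r|\le r$, we get $C_{x-1}\le A_x(L)\le C_{x+1}$ for $1\le x<r$. List the members of $L$ and the tasks $1,\dots,k$ in order of site, and match the two lists. The last inequalities say that nobody moves by more than one site. Thus $L$ can staff the $k$ most valuable tasks, and $U(L)=\{1,\dots,k\}$. Applying this to both groups proves the claim.

*Step 3: The loss.* The number $|K|+1$ is uniform on $\{1,\dots,N\}$, so
$$\mathbb E\,\sigma(t(K,i))\le\frac{r+1}{2}+\frac r8.$$
By (8), each worker with $\lambda(i)>3r/4$ loses at least $\frac{r-12}{16}\|p-\hat p\|$. There are at least $N/4$ such workers. Since $N/n\to1$ and $r/\sqrt n\to1/160$, this proves the first statement.

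For the last statement, take any $p\geqq\hat p$ with $n$ workers. Put $\delta=\|p-\hat p\|$ and $v(S)=y(S,p)-y(S,\hat p)\in[0,n\delta]$. Let $X_s$ contain each worker independently with probability $s$. Conditioning on arrival times gives the formula of Owen (1972):
$$SV_i(p)-SV_i(\hat p)=\int_0^1\mathbb E\bigl[v(X_s\cup\{i\})-v(X_s\setminus\{i\})\bigr]ds=\int_0^1\frac{\operatorname{Cov}(v(X_s),\mathbf 1_{i\in X_s})}{s(1-s)}\,ds.$$
Sum over a group $A$. The standard deviation of $v(X_s)$ is at most $n\delta/2$, and that of $|X_s\cap A|$ is $\sqrt{|A|s(1-s)}$. By the Cauchy–Schwarz inequality, the group loses at most $\frac\pi2n\delta\sqrt{|A|}$ in total. If $|A|\ge n/5$, its average loss is at most $\frac\pi2\sqrt{5n}\,\delta\le4\sqrt n\,\delta$. ∎

## 4 Other Rules and Axioms

Stovall also studies rules that divide output in proportion to average productivity ($P^{Av}$), maximum productivity ($P^{\max}$), and marginal contribution ($P^\Delta$). The marginal contribution of $i$ is $\Delta_i=y(I,p)-y(I\setminus\{i\},p)$. A fourth rule, $E^\Delta$, pays each worker $\Delta_i$ and divides the remainder equally. Table 1 compares these rules with the ones above.

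| Rule | No Cross-Subsidy | Pay cut ratio |
|---|:-:|---|
| $E$ | $-$ | $0$ |
| $LE$ | $+$ | $H_n-1$ |
| $SV$ | $+$ | at least $\sqrt n/3000$ for large $n$ |
| $P^\Delta$, $E^\Delta$ | $-$ | at least $(n-1)/2$ |
| $P^{Av}$, $P^{\max}$ | $-$ | at least $n-1$ |
| $IC$ | $+$ | $\infty$ |

**Table 1.** Pay cut ratios for $n\ge2$. The signs indicate whether the rule satisfies the axiom.

### 4.1 Other Compensation Rules

The following examples justify the remaining entries. In each, $I=T=\{1,\dots,n\}$ and unspecified productivities are zero.

**Example 1.** Let $n=3$ and $p_1^1=p_2^2=p_3^2=1$. Worker 1 is a division with output 1. She receives $\frac23$ under $E$, $P^{Av}$, and $P^{\max}$, she receives 2 under $P^\Delta$, and she receives $\frac43$ under $E^\Delta$. These five rules therefore violate No Cross-Subsidy.

Under $LE$ she receives 1. If $p_1^2$ rises to 1, her pay falls to $\frac23$. Thus $LE$ violates Individual Productivity Monotonicity, the requirement that a worker not lose when only her own productivities rise.

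**Example 2.** Let $\hat p_1^1=\hat p_2^1=1$. Any increase in $\hat p_2^1$ lowers $IC_1$ from $\frac12$ to 0, so $\kappa_n(IC)=\infty$.

**Example 3.** Let $\hat p_1^1=1$, and raise every other worker's productivity at task 1 from 0 to $\delta<1$. Under $P^{Av}$ and $P^{\max}$, worker 1's pay falls from 1 to $1/(1+(n-1)\delta)$. Letting $\delta\to0$ shows that both ratios are at least $n-1$.

**Example 4.** Let $\hat p_j^j=1$ for all $j$ and $\hat p_j^{j-1}=1$ for $j\ge2$. Raise the latter entries by $\delta<1/n$. Output stays at $n$, and $\Delta_j$ falls from 1 to $1-(n-j)\delta$. Put $x=(n-1)\delta$. Worker 1's pay falls from 1 to $1-x/2$ under $E^\Delta$, and to $(1-x)/(1-x/2)\le1-x/2$ under $P^\Delta$.

### 4.2 Other Axioms

Let $p_i^{\min}$ and $p_i^{\max}$ be the smallest and largest entries of $p_i$. The integrand defining $LE_i$ lies in $(0,1]$ when $\tau<p_i^{\max}$ and is zero otherwise. In particular, $0\le LE_i(p)\le p_i^{\max}$.

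If $p_i\geqq p_j$, then $D_i(\tau)=D_j(\tau)$ for all $\tau<p_j^{\max}$. Hence $LE_i(p)\ge LE_j(p)$, with strict inequality if $i$ is strictly better at every task. These are Stovall's Order Preservation and Strict Order Preservation axioms. Zero rows and columns play no part in the definition, so $LE$ also satisfies his Independence of Null Workers and Independence of Null Tasks.

His Boundedness axiom requires $p_i^{\min}\le R_i(p)\le p_i^{\max}$. It too is compatible with a logarithmic ratio.

**Proposition 1.** *There is a rule satisfying Efficiency, Symmetry, No Cross-Subsidy, and Boundedness whose pay cut ratio is at most $2H_n-1$.*

*Proof.* Obtain $p^\circ$ from $p$ by subtracting $p_i^{\min}$ from each entry of row $i$, and set $R_i(p)=p_i^{\min}+LE_i(p^\circ)$. Symmetry is clear, and Boundedness follows from the bounds on $LE_i$ above. Every division of $p$ is a division of $p^\circ$, and $y(S,p)=y(S,p^\circ)+\sum_{i\in S}p_i^{\min}$. This gives Efficiency and No Cross-Subsidy.

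If $p\geqq\hat p$, then $p_i^{\min}\ge\hat p_i^{\min}$ and $\|p^\circ-\hat p^\circ\|\le\|p-\hat p\|$. Use (6) to compare each of $p^\circ$ and $\hat p^\circ$ with their entrywise maximum. The loss is at most $\bigl((H_n-1)+H_n\bigr)\|p-\hat p\|$. ∎

## 5 Discussion

We have determined the order of the best pay cut ratio under Efficiency and No Cross-Subsidy, but not its leading constant. The logarithmic bound in Theorem 1 exceeds the elementary bound $1-1/n$ only for extremely large firms. Its content is that no bound independent of $n$ is possible and that the order in Theorem 2 cannot be improved.

The Shapley Value rule has merits that the Layered Egalitarian rule lacks. It satisfies Individual Productivity Monotonicity (Stovall, 2021), and it never pays any group $S$ more than $y(S,p)$ (Moulin, 1992). We do not know whether a logarithmic ratio remains possible when either property is added to Efficiency and No Cross-Subsidy.

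Finally, Theorem 3 gives the exact order of the loss that the Shapley Value rule can impose on each of a fifth of the workers. It leaves open whether a single worker can suffer a loss of larger order.

## Appendix: Proof of Lemma 2

Each block gives a few extra workers a choice between two sets of tasks. Either choice displaces a long line of other workers, at a cost proportional to $\alpha_B$ or to $\beta_B$. The choice uses up only half of the vacancies in the line, so the same workers can be displaced again at the next level.

### A.1 Chains

A *chain* of width $w$ and length $\ell\ge0$ consists of disjoint sets of tasks $Q_0,\dots,Q_\ell$, called *pools*, and disjoint sets of workers $G_1,\dots,G_\ell$, called *crews*. Each of these sets has $w$ elements.

A *staffing* of the chain is a matching of all its workers that sends each $G_j$ into $Q_{j-1}\cup Q_j$ and occupies every task in the *inner pools* $Q_1,\dots,Q_{\ell-1}$. A staffing always exists, since we can send each $G_j$ onto $Q_j$.

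**Lemma 3.** *Take a chain of even width $w$ and length $\ell$, and let $0<a<\ell$. There are a set $Z\subset Q_a$ of $w/2$ tasks and a new chain of width $w/2$ and length $2\ell$, with the same workers and with the same tasks except for $Z$. Every staffing of the new chain sends each $G_j$ into $Q_{j-1}\cup Q_j$ and occupies all of $(Q_1\cup\dots\cup Q_{\ell-1})\setminus Z$.*

*Proof.* Using a fixed order of workers and tasks, split each $G_j$ into halves $G'_{2j-1}$ and $G'_{2j}$, and split each $Q_j$ into halves $L_{2j}$ and $L_{2j+1}$. Let $Z=L_{2a}$. The new crews are $G'_1,\dots,G'_{2\ell}$. The new pools are $Q'_s=L_s$ for $s<2a$ and $Q'_s=L_{s+1}$ for $2a\le s\le2\ell$.

For $s\in\{2j-1,2j\}$,
$$Q'_{s-1}\cup Q'_s\subset L_{s-1}\cup L_s\cup L_{s+1}\subset Q_{j-1}\cup Q_j.$$
The two new end pools are $L_0\subset Q_0$ and $L_{2\ell+1}\subset Q_\ell$, and a staffing occupies all the other new pools. ∎

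### A.2 Blocks

Take a complete tree of height $m$ in which each internal node has four children. The leaves have level 0, and the blocks are the internal nodes. We write $C\preceq B$ if the block $C$ is $B$ or a descendant of $B$.

Each node of level $k$ will carry a chain of width $2^{m-k}$ and length $\ell_k$, where $\ell_0=0$ and $\ell_k=8(\ell_{k-1}+1)$. A leaf carries a single pool of $2^m$ tasks of its own and has no workers.

Now let $B$ have level $k\ge1$. The chain of each child has width $w=2^{m-k+1}$ and has $b=\ell_{k-1}+1\ge8^{k-1}$ pools. We construct $B$ in three steps.

*Joining.* For $c=0,1,2,3$, rename the pools of child $c$ as $Q_{cb},\dots,Q_{cb+b-1}$ and its crews as $G_{cb+1},\dots,G_{cb+b-1}$. Add a pool $Q_{4b}$ of $w$ new tasks and four crews $G_b,G_{2b},G_{3b},G_{4b}$ of $w$ new workers each. The result is a chain of width $w$ and length $4b$, which we call the *joined chain*. Also add a set $V_B$ of $w/2$ new workers, called *floaters*.

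The side $I_B^1$ consists of all workers of children 0 and 1, together with $G_b$, $G_{2b}$, and $V_B$. The side $I_B^2$ consists of all workers of children 2 and 3, together with $G_{3b}$ and $G_{4b}$. The workers of $B$ are $I_B=I_B^1\cup I_B^2$. The tasks of $B$ are those of its children together with $Q_{4b}$.

*Productivities.* Define
$$h_j=\begin{cases}\alpha_B\min\{j,\,2b-j\}&\text{if }0\le j\le2b,\\ \beta_B\min\{j-2b,\,4b-j\}&\text{if }2b\le j\le4b.\end{cases}$$
The matrix $d_B$ has entries
$$(d_B)_i^t=\begin{cases}b-\frac12(h_j-h_{j-1})&\text{if }i\in G_j\text{ and }t\in Q_{j-1},\\ b+\frac12(h_j-h_{j-1})&\text{if }i\in G_j\text{ and }t\in Q_j,\\ b&\text{if }i\in V_B\text{ and }t\in Q_b\cup Q_{3b},\\ 0&\text{otherwise.}\end{cases}$$
They lie between 0 and $b+\frac12$.

*Halving.* Let $a=b$ if $\alpha_B\le\beta_B$, and let $a=3b$ otherwise. Thus
$$h_a=\min\{h_b,h_{3b}\}=b\min\{\alpha_B,\beta_B\}.$$
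Apply Lemma 3 to the joined chain and this $a$. It gives a set $Z_B\subset Q_a$, which we reserve for the floaters, and a chain of width $2^{m-k}$ and length $8b=\ell_k$. This is the chain carried by $B$.

A block of level $k$ adds $9\cdot2^{m-k}$ workers and $2\cdot2^{m-k}$ tasks. In total there are therefore $9\sum_{k=1}^m8^{m-k}=N$ workers and $8^m+2\sum_{k=1}^m8^{m-k}=N+1$ tasks.

### A.3 Optimal Matchings

An *arrangement* of a node $B$ consists of a staffing of the chain it carries, together with a bijection from $V_C$ to $Z_C$ for each block $C\preceq B$. It is a matching, because the reserved sets are disjoint from each other and from the chain. We show that it is optimal by exhibiting wages and task prices, as in Shapley and Shubik (1971).

**Lemma 4.** *Every arrangement of a block $B$ is an optimal matching for $d_C$ for each $C\preceq B$. Moreover,*
$$y(I_B,d_B)=4b^2w+\frac{bw}{2}\bigl(1-\min\{\alpha_B,\beta_B\}\bigr).$$

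*Proof.* Let $\mu$ be an arrangement of $B$. By Lemma 3, it has two properties in terms of the joined chain:

1. It sends each $G_j$ into $Q_{j-1}\cup Q_j$, and it sends $V_B$ into $Q_a$.
2. The crews and $V_B$ together occupy all of $Q_1,\dots,Q_{4b-1}$.

Set $q_t=h_j$ for $t\in Q_j$. Set $u_i=b-\frac12(h_{j-1}+h_j)$ for $i\in G_j$ and $u_i=b-h_a$ for $i\in V_B$. Let $u$ and $q$ be zero elsewhere. These numbers are nonnegative, and $(d_B)_i^t\le u_i+q_t$ for all $i$ and $t$. Since $h_0=h_{4b}=0$, every matching has output at most
$$\sum_iu_i+\sum_tq_t=4b^2w+\frac w2(b-h_a).$$

By property 1, $\mu$ matches every member of the crews and of $V_B$ to a task with $(d_B)_i^t=u_i+q_t$. By property 2, these workers occupy every task with $q_t>0$. So $\mu$ attains the bound. This proves the formula and the claim for $C=B$.

Next consider a child of $B$. By property 1, each crew of its chain is sent into its two adjacent pools. The four new crews and $V_B$ use only $Q_{4b}$ and end pools of the children's chains. By property 2, the inner pools of the child's chain are therefore fully occupied by its own crews. Hence the restriction of $\mu$ to the child's workers is an arrangement of the child. Since $d_C$ has zero rows outside $I_C$, induction on the level completes the proof. ∎

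We can now verify Lemma 2.

For (a), suppose that two workers lie on opposite sides of $B$. No child of $B$ contains both, so $B$ is the unique lowest block that contains both.

For (b), the joined chain of $B$ depends only on the parameters of its proper descendants. We have $h_j-h_{j-1}=\pm\alpha_B$ for $j\le2b$, where $G_j\subset I_B^1$. We have $h_j-h_{j-1}=\pm\beta_B$ for $j>2b$, where $G_j\subset I_B^2$. Outside $d_B$, the parameter of $B$ is used only to choose $a$, and this choice affects only the matrices of its ancestors.

For (c), blocks of level $k$ have disjoint sets of workers and disjoint sets of tasks. Each $d_C$ with $k(C)\le k$ is supported on the workers and tasks of one such block. So $I_B$ is a division of $P^k$, and its rows are those of $\sum_{C\preceq B}\epsilon^{k(C)}d_C$. By Lemma 4, one matching is optimal for every term of this sum. As in Stovall's treatment of additivity, the optimal outputs then add:
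$$y(I_B,P^k)=\sum_{C\preceq B}\epsilon^{k(C)}\,y(I_C,d_C).$$
Only the term $C=B$ depends on $(\alpha_B,\beta_B)$. Lemma 4 now gives (c) with $g_k=bw/2\ge8^{k-1}2^{m-k}$. ∎
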